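# A Short Proof of the Bias Formula in Predictive Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When a strategy is chosen by maximizing an estimated objective, the estimated optimal value overstates its true value on average. Ito, Yabe and Fujimaki (2018) showed that this bias is the derivative of the expected optimal value with respect to the scale of the estimation error. From this they derived an asymptotically unbiased correction. We prove both results from one exact identity, whose remainder can be bounded by inspection. The proof uses no envelope theorem, no convex analysis and no continuity of optimal solutions. We also show that its only condition on ties is necessary for the bias formula.

## 1. Introduction

In predictive optimization, an unknown parameter $\theta^*$ is replaced by an estimate $\hat\theta=\theta^*+\delta$, and a strategy $\hat z$ is chosen to maximize $f(z,\hat\theta)$. The reported value $f(\hat z,\hat\theta)$ tends to exceed the true value $f(\hat z,\theta^*)$, an effect known as the optimizer's curse (Smith & Winkler, 2006).

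Ito et al. (2018) determined the size of this effect. Scale the error $\delta$ by $\gamma>0$, and let $\phi(\gamma)$ and $\eta(\gamma)$ be the expected reported value and the expected true value of the resulting strategy. Their main theorem (their Proposition 3) states that $\phi$ is differentiable and

$$\eta(\gamma)=\phi(\gamma)-\gamma\phi'(\gamma). \tag{1}$$

It implies that their parameter perturbation estimator is asymptotically unbiased (their Proposition 4).

The method has been extended to causal inference (Guo et al., 2022), and related corrections appear in large-scale optimization (Gupta et al., 2021) and decision-focused learning (Huang & Gupta, 2024). The shortest earlier route to (1) that we know is the one used in the last two papers: apply Danskin's theorem (Danskin, 1967) to each sample, then differentiate under the expectation. Here, however, Danskin's theorem is just (1) for a single sample, so the citation contains the difficulty. Its usual proof follows the optimal solutions of the perturbed problems and shows that they converge.

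This paper makes two contributions.

First, we give a self-contained proof of (1) in which solutions of the perturbed problems never appear. Beyond one line of algebra, it uses only that continuous functions on compact sets attain their extrema, and the bounded convergence theorem.

Second, we settle what must be assumed about ties. The original hypothesis of uniqueness "for almost all $\theta$" does not name a measure, and (1) can fail if the estimator gives positive probability to the exceptional set. Our proof works under a condition that is also necessary. It therefore covers every reading of the hypothesis under which the theorem is true.

Section 2 states the setting. Section 3 proves (1) and compares the proof with earlier arguments. Section 4 deduces the guarantee for the estimator.

## 2. Predictive Optimization

Let $Z$ be a set of strategies, let $\theta^*\in\mathbb R^d$ be fixed, and let $\delta=\hat\theta-\theta^*$ be a random vector. For $\theta\in\mathbb R^d$, write $V(\theta)=\max_{z\in Z}f(z,\theta)$ and let $z(\theta)$ be a maximizer, so that $\hat z=z(\hat\theta)$. For $\gamma>0$, set

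$$\phi(\gamma)=\mathbb E\big[V(\theta^*+\gamma\delta)\big],\qquad \eta(\gamma)=\mathbb E\big[f(z(\theta^*+\gamma\delta),\theta^*)\big].$$

The optimistic bias is $\phi(1)-\eta(1)$. The following conditions are labelled to match those of Ito et al. (2018). Only the second depends on $\gamma$.

**Assumption 1.**

*(i) $f(z,\theta)=\theta^\top a(z)+b(z)$ for some $a:Z\to\mathbb R^d$ and $b:Z\to\mathbb R$.*

*(ii) With probability one, all maximizers of $f(\cdot,\theta^*+\gamma\delta)$ have the same true value $f(\cdot,\theta^*)$.*

*(iii) $Z$ is nonempty and compact, and $a$ and $b$ are continuous.*

*(iv) $\mathbb E\|\delta\|<\infty$.*

These conditions make $M:=\max_{z}|f(z,\theta^*)|$ a finite constant. They also make $V$ Lipschitz, so $\phi$ is finite.

Condition (i) is the original one. Condition (iii) covers both original alternatives: a finite set (with the discrete topology), or a compact set on which $(a,b)$ is continuous and injective. Condition (iv) is weaker than unbiasedness of $\hat\theta$.

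Condition (ii) holds whenever the maximizer at $\theta^*+\gamma\delta$ is almost surely unique. In particular, it holds for every $\gamma>0$ if the maximizer is unique for Lebesgue-almost all $\theta$ and $\delta$ has a density. Some such link between the ties and the law of $\delta$ is indispensable, as the coin-tossing problem of Ito et al. (2018) shows.

**Example 1 (Coin-Tossing).** Let $f(\text{head},\theta)=\theta$ and $f(\text{tail},\theta)=1-\theta$. Then $V(\theta)=\frac12+|\theta-\frac12|$, and the maximizer is unique unless $\theta=\frac12$. Take $\theta^*=\frac23$, and let $\hat\theta$ be the fraction of heads in two tosses. This unbiased estimator equals $0,\frac12,1$ with probabilities $\frac19,\frac49,\frac49$. Hence

$$\phi(\gamma)=\frac12+\frac{|1-4\gamma|+4|1-\gamma|+4(1+2\gamma)}{54},$$

which is not differentiable at $\gamma=1$.

## 3. Optimistic Bias in the Optimal Value

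### 3.1. The Bias Formula

The proof starts from the observation that enlarging the error is an extrapolation away from $\theta^*$. The perturbed objective is therefore a linear combination of the reported objective and the true one.

**Proposition 2 (Bias Formula).** *Let $\gamma>0$, and suppose that Assumption 1 holds. Then $\phi$ is differentiable at $\gamma$, and $\eta(\gamma)=\phi(\gamma)-\gamma\phi'(\gamma)$.*

*Proof.* Fix an outcome $\delta$ with the property in (ii). Put $\theta=\theta^*+\gamma\delta$ and $z_0=z(\theta)$, and define

$$r(z)=f(z_0,\theta)-f(z,\theta),\qquad w(z)=f(z_0,\theta^*)-f(z,\theta^*).$$

Then $r\ge0$ and $|w|\le 2M$. By (ii), $r>0$ wherever $w\ne0$.

Let $h>-1$. By (i), $f(z,\theta+h\gamma\delta)=(1+h)f(z,\theta)-hf(z,\theta^*)$. Maximizing over $z$ gives

$$V(\theta+h\gamma\delta)=(1+h)V(\theta)-hf(z_0,\theta^*)+R_h,\qquad R_h:=\max_{z\in Z}\{hw(z)-(1+h)r(z)\}. \tag{2}$$

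Taking $z=z_0$ shows that $R_h\ge0$, and $r\ge0$ shows that $R_h\le2M|h|$.

Let $\varepsilon>0$. On the compact set $\{|w|\ge\varepsilon\}$, the continuous function $r$ is positive, so it is at least some $m>0$. On this set the term in braces in (2) is at most $2M|h|-(1+h)m$, which is negative for small $|h|$. Off this set the term is at most $\varepsilon|h|$. Thus $R_h/h\to0$ as $h\to0$.

Bounded convergence now gives $\mathbb E[R_h]=o(h)$, so the expectation of (2) reads

$$\phi(\gamma+h\gamma)=\phi(\gamma)+h\big(\phi(\gamma)-\eta(\gamma)\big)+o(h).$$

This says that $\phi'(\gamma)$ exists and $\gamma\phi'(\gamma)=\phi(\gamma)-\eta(\gamma)$. □

No measurable selection theorem is hidden here. By (2) and $R_h/h\to0$, the quantity $f(z_0,\theta^*)$ is almost surely the limit of $[(1+h)V(\theta)-V(\theta+h\gamma\delta)]/h$, which is continuous in $\delta$. So $f(z_0,\theta^*)$ and $R_h$ are random variables on the completed probability space, however ties are broken.

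### 3.2. Necessity of the Condition on Ties

The next statement is not needed for the bias formula. It shows that nothing was lost by adopting (ii).

**Proposition 3.** *Suppose that (i), (iii) and (iv) hold. If $\phi$ is differentiable at $\gamma>0$, then (ii) holds at $\gamma$.*

*Proof.* Neither (2) nor $R_h\ge0$ used (ii). For integers $n\ge2$, let

$$S_n:=n\big(R_{1/n}+R_{-1/n}\big)=n\big[V(\theta+\gamma\delta/n)+V(\theta-\gamma\delta/n)-2V(\theta)\big]\ge0.$$

Differentiability gives $\mathbb E[S_n]=n[\phi(\gamma+\gamma/n)+\phi(\gamma-\gamma/n)-2\phi(\gamma)]\to0$. Hence $\inf_n S_n=0$ almost surely.

Any maximizer $z$ of $f(\cdot,\theta)$ has $r(z)=0$, so $R_{\pm1/n}\ge\max\{0,\pm w(z)/n\}$. Adding the two inequalities gives $|w(z)|\le S_n$ for every $n$. Almost surely, therefore, $w$ vanishes at all maximizers, which is (ii). □

### 3.3. Connection to Envelope Theorems and Penalty Methods

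The original proof of (1) is in a supplement that we have not been able to consult. Huang & Gupta (2024) describe that work as using Danskin's theorem, so we compare with the most economical self-contained form of that argument known to us. It has four steps.

1. Choose a maximizer $z_h$ of each perturbed problem, and trap the difference quotient of the optimal value between $\delta^\top a(z_0)$ and $\delta^\top a(z_h)$.
2. Prove $z_h\to z_0$ by extracting convergent subsequences, passing to the limit in the optimality inequalities, and invoking uniqueness.
3. Dominate the difference quotients by $\|\delta\|\max_z\|a(z)\|$, and differentiate under the expectation.
4. Convert the resulting formula $\phi'(\gamma)=\mathbb E[\delta^\top a(z_0)]$ into (1).

In the proof of Proposition 2, identity (2) replaces steps 1 and 4, since its expectation already contains both $\phi$ and $\eta$. The stability result of step 2 is not needed. In its place is a lower bound for one fixed function on one fixed compact set. The domination in step 3 becomes a constant bound that is read off from (2). The same lines handle both signs of $h$, finite and infinite $Z$, and ties between strategies of equal true value.

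Our proof still appeals to (iii), and mere boundedness would not suffice. For example, take $Z=[0,1]$, $f(0,\theta)=0$, and $f(z,\theta)=(\theta-1)(1+z)-z^2$ for $z>0$. The coefficients are bounded and the maximizer is always unique, yet $V$ has one-sided derivatives $0$ and $1$ at $\theta=1$. With $\theta^*=0$ and $\delta=\pm1$ equally likely, $\phi(\gamma)=V(\gamma)/2$ is not differentiable at $1$.

The ingredients of the proof have precedents. The remainder $R_h$ is the value of a penalized problem in which the suboptimality $r$ is the penalty. The closest earlier use of this form that we know is the derivation of the SPO+ loss (Elmachtoub & Grigas, 2022, Section 3), where its tightness is justified by Lagrangian duality over a convex feasible set. The same link between penalties and difference quotients of optimal values is used in bilevel optimization (Kwon et al., 2023). Splitting a compact set at level $\varepsilon$ is a classical device, familiar from penalty methods and from the differentiation of maxima. For finite choice sets, expected maxima under arbitrary noise distributions have been treated by convex analysis (Sørensen & Fosgerau, 2020), and Proposition 3 is an instance of the familiar correspondence between ties and kinks. We claim none of these devices as new. Our contribution is to reduce the whole theorem to (2).

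## 4. Bias Correction by Parameter Perturbation

Let $h>0$, and let each of $\hat\theta_h^{(1)},\dots,\hat\theta_h^{(s)}$ have the law of $\theta^*+(1+h)\delta$. No independence is required. The estimator of Ito et al. (2018) is

$$\rho_h=\frac{1+h}{h}V(\hat\theta)-\frac1{hs}\sum_{j=1}^sV\big(\hat\theta_h^{(j)}\big).$$

Identity (2) gives its bias exactly.

**Proposition 4.** *Suppose that Assumption 1 holds at $\gamma=1$. Then $\mathbb E[\rho_h]\le\mathbb E[f(\hat z,\theta^*)]$ for every $h>0$, and*

$$\lim_{h\downarrow0}\mathbb E[\rho_h]=\mathbb E[f(\hat z,\theta^*)].$$

*Proof.* Taking expectations in (2) with $\gamma=1$ gives

$$\mathbb E[\rho_h]=\frac{(1+h)\phi(1)-\phi(1+h)}{h}=\mathbb E[f(\hat z,\theta^*)]-\frac{\mathbb E[R_h]}{h}.$$

The proof of Proposition 2 showed that $0\le\mathbb E[R_h]=o(h)$. □

The limit is Proposition 4 of Ito et al. (2018). The inequality is the counterpart of the one-sided bound for backward differences in Huang & Gupta (2024).

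## 5. Conclusion

The bias formula and the asymptotic unbiasedness of parameter perturbation both follow from identity (2). The proof needs no injectivity of $(a,b)$ and no property of the estimator beyond integrability and condition (ii). Given the other assumptions, that condition is necessary and sufficient for the bias formula.

Like the original guarantee, Proposition 4 concerns samples that have exactly the law of $\theta^*+(1+h)\delta$. The additional error from approximating this law by subsampling or by Gaussian noise is a separate question that we do not address.
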